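# Exceptional sets and an Osgood criterion for visco-penalization

Claude

*Autonomous unpublished manuscript*

**Key words:** Angle-bounded operator, approximating curve, Osgood condition, paramonotone operator, viscosity, Yosida approximation.

**Abstract**

Visco-penalization approximates a distinguished zero of the sum of two maximal monotone operators in a Hilbert space by means of a Yosida approximation of index $\phi$ and a viscosity term of weight $\varepsilon$. We assume that a zero exists, that the sum is maximal or both operators are subdifferentials, and that the viscosity is uniformly monotone and bounded on bounded sets. We determine the sets of parameters along which the approximation can stay away from its target. The suprema of $\varepsilon/\phi$ over small dyadic scales must be bounded for general operators, tend to zero for paramonotone operators, and be summable for angle-bounded operators, which include subdifferentials. Every such set occurs in the plane. A dichotomy follows for nondecreasing schedules $\phi(\varepsilon)\to0$. If $\int_0 d\varepsilon/\phi(\varepsilon)=+\infty$, the curve of every angle-bounded problem converges strongly outside a set of finite $d\varepsilon/\phi(\varepsilon)$-measure. Otherwise, the curve of some solvable convex minimization problem tends to infinity. Sums of several operators are also treated.

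## 1 Problem statement

Let $\mathcal H$ be a real Hilbert space and let $A$, $B$, and $V$ be operators from $\mathcal H$ to $2^{\mathcal H}$. We are concerned with the point $x_0$ which the viscosity operator $V$ selects in $Z=\operatorname{zer}(A+B)$ through the variational inequality

$$0\in N_Zx_0+Vx_0. \tag{1.1}$$

We work in the setting of Combettes and Hirstoaga [10], slightly enlarged in the case of subdifferentials. Terminology is collected in Section 1.1.

**Assumption 1.1**

(i) $A$ and $B$ are maximal monotone and $Z\neq\varnothing$. Either $A+B$ is maximal monotone, or $A=\partial f$ and $B=\partial g$ for some $f$ and $g$ in $\Gamma_0(\mathcal H)$.

(ii) $V$ is maximal monotone and bounded on bounded sets. There is an increasing function $c\colon[0,+\infty[\,\to[0,+\infty[$, vanishing only at $0$, such that $c(t)/t\to+\infty$ as $t\to+\infty$ and

$$(\forall(x,v)\in\operatorname{gr}V)(\forall(y,w)\in\operatorname{gr}V)\quad\langle x-y\mid v-w\rangle\geq c(\|x-y\|). \tag{1.2}$$

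A triple $(A,B,V)$ with these properties will be called a *problem*. It determines a unique $x_0$ and, for every $(\varepsilon,\phi)\in\,]0,1[^2$, a unique point $x_{\varepsilon,\phi}$ such that

$$0\in{}^{\phi}\!Ax_{\varepsilon,\phi}+Bx_{\varepsilon,\phi}+\varepsilon Vx_{\varepsilon,\phi}. \tag{1.3}$$

By [10, Theorem 3.1], $x_{\varepsilon,\phi(\varepsilon)}\to x_0$ when $\phi(\varepsilon)/\varepsilon\to0$, provided that $A+B$ is maximal, $c$ is continuous, and an additional interiority or angle hypothesis holds. This describes one way of letting the two parameters vanish. We ask about all the others: *along which sets of parameters can $x_{\varepsilon,\phi}$ fail to approach $x_0$?*

**Definition 1.2** *A set $E\subset\,]0,1[^2$ is* exceptional *for a problem if there exists $r>0$ such that $\|x_{\varepsilon,\phi}-x_0\|\geq r$ for every $(\varepsilon,\phi)\in E$ with $\max\{\varepsilon,\phi\}<r$.*

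For $k\in\mathbb N$, set $I_k=\,]2^{-k-1},2^{-k}]$ and, with the convention $\sup\varnothing=0$,

$$E_k=\big\{(\varepsilon,\phi)\in E\mid\max\{\varepsilon,\phi\}\in I_k\big\},\qquad\delta_k=\sup_{(\varepsilon,\phi)\in E_k}\frac{\varepsilon}{\phi}\in[0,+\infty]. \tag{1.4}$$

The answer depends only on the sequence $(\delta_k)_{k\in\mathbb N}$. It is given in the following table (Theorems 3.1 and 3.2, Corollary 3.3), whose last column concerns schedules with $\phi(\varepsilon)\to0$.

| Class of problems | $E$ is exceptional for some problem in the class iff | $x_{\varepsilon,\phi(\varepsilon)}\to x_0$ for every problem in the class iff |
|---|---|---|
| all | $\limsup\delta_k<+\infty$ | $\phi(\varepsilon)=o(\varepsilon)$ |
| $A$, $B$ paramonotone | $\delta_k\to0$ | $\phi(\varepsilon)=O(\varepsilon)$ |
| $A$, $B$ angle-bounded, or subdifferentials | $\sum\min\{\delta_k,1\}<+\infty$ | $\phi(\varepsilon)=O(\varepsilon)$ |
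| $A$ cocoercive | $\limsup2^k\delta_k<+\infty$ | $\phi(\varepsilon)=o(\sqrt\varepsilon)$ |

The third row is our main result. It shows that, for convex minimization, the penalization can overpower the viscosity at any given scale, but only by amounts that are summable over the scales. For nondecreasing schedules, we deduce in Theorem 3.4 that $x_0$ is a cluster point of the curve of every angle-bounded problem if and only if $\phi$ satisfies Osgood's condition

$$\int_0^1\frac{d\varepsilon}{\phi(\varepsilon)}=+\infty. \tag{1.5}$$

If (1.5) holds and $V$ grows at most linearly, weighted averages of such a curve converge strongly to $x_0$.

For $V=\mathrm{Id}$, the sufficiency of $\phi(\varepsilon)=o(\varepsilon)$ without the additional hypotheses of [10] was announced by Moudafi [14] and questioned in [10, Remark 3.5(i)]. The first row confirms it. The penalization of a constraint with $\phi(\varepsilon)=\varepsilon^\theta$ and $\theta>1$ is due to Attouch and Cominetti [2], and the case $A=0$, $V=\mathrm{Id}$ to Bruck [9]. Later work on coupled penalty and viscosity parameters, e.g., [1, 7, 15], gives sufficient conditions for the convergence of continuous or discrete dynamics. We know of no earlier description of the exceptional sets of (1.3), and of no earlier occurrence of (1.5) in this context. The summability condition resembles the test for minimal thinness in a half-plane [12], but no potential theory is used below.

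Section 2 reduces the question to estimates on a family of viscosity-free problems and proves these estimates. Section 3 contains the classification and its consequences for curves. Sums of $m$ operators are the subject of Section 4.

### 1.1 Notation

Our notation follows [10], and standard facts on monotone operators and convex functions can be found in [5]. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A closed convex set $C$ has indicator function $\iota_C$ and normal cone operator $N_C$. We write $\Gamma_0(\mathcal H)$ for the class of proper lower semicontinuous convex functions and ${}^{\phi}\!f$ for the Moreau envelope of $f$. The Yosida approximation ${}^{\phi}\!A$ is characterized by

$$u={}^{\phi}\!Ax\quad\Leftrightarrow\quad u\in A(x-\phi u). \tag{1.6}$$

Let $M$ be monotone and let $(x_i,u_i)$, $i\in\{1,2,3\}$, range over $\operatorname{gr}M$. Then $M$ is *paramonotone* [13] if $\langle x_1-x_2\mid u_1-u_2\rangle=0$ implies $u_1\in Mx_2$. It is *$\beta$-cocoercive*, where $\beta>0$, if $\langle x_1-x_2\mid u_1-u_2\rangle\geq\beta\|u_1-u_2\|^2$. It is *$\sigma$-angle-bounded* [3, 8] if

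$$\langle x_3-x_2\mid u_1-u_3\rangle\leq\sigma\langle x_1-x_2\mid u_1-u_2\rangle. \tag{1.7}$$

We always take $\sigma\geq1$, which is no restriction. For $\sigma=1$, (1.7) is 3-cyclic monotonicity, so that subdifferentials are angle-bounded. So are strongly monotone Lipschitz operators, and the class is stable under sums and under $M\mapsto L^*ML$ for bounded linear $L$. Condition (1.7) bears on a single operator and should not be confused with the angle property of a pair used in [10].

We shall use the following results.

* If Assumption 1.1(ii) holds, then $\operatorname{dom}V=\mathcal H$ and $M+V$ has exactly one zero for every maximal monotone $M$ [10, Lemma 2.2 and its proof].
* The sum of two maximal monotone operators is maximal when the domain of one meets the interior of the domain of the other [16, Theorem 1].
* If $M$ is single-valued, monotone, and continuous on a nonempty closed convex set $C$, then $M+N_C$ is maximal monotone [16, Theorem 3].

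## 2 Preliminary results

Assumption 1.1 is in force in this section. For $\phi>0$, we denote by $T_\phi$ the maximal monotone operator ${}^{\phi}\!A+B$.

**Lemma 2.1** *The set $Z$ is closed and convex. If $\phi_n\to0$, $x_n\rightharpoonup x$, and $T_{\phi_n}x_n\ni w_n\to0$, then $x\in Z$.*

*Proof.* Suppose first that $A+B$ is maximal, so that $Z$ is closed and convex. Set $u_n={}^{\phi_n}\!Ax_n$ and take $a\in Ay$ and $b\in By$. By (1.6) and the monotonicity of $A$ and $B$,

$$\langle x_n-y\mid w_n-a-b\rangle\geq\phi_n\langle u_n\mid u_n-a\rangle\geq-\phi_n\|a\|^2/4.$$

In the limit, $\langle x-y\mid-a-b\rangle\geq0$, and maximality gives $x\in Z$.

Now let $A=\partial f$ and $B=\partial g$. Take $z\in Z$ and $u\in\partial f(z)\cap(-\partial g(z))$. At any minimizer $y$ of $f+g$, the two corresponding subgradient inequalities are equalities, whence $u\in\partial f(y)\cap(-\partial g(y))$. Thus $Z=\operatorname{Argmin}(f+g)$, which is closed and convex. For fixed $\psi>0$ and large $n$,

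$${}^{\psi}\!f(x_n)+g(x_n)\leq{}^{\phi_n}\!f(x_n)+g(x_n)\leq f(z)+g(z)+\langle x_n-z\mid w_n\rangle.$$

Letting $n\to+\infty$ and then $\psi\downarrow0$ shows that $x$ minimizes $f+g$. ☐

In particular, $x_0$ and $x_{\varepsilon,\phi}$ are well defined. Set $\gamma=c(1)/4$.

**Lemma 2.2** *Let $x=x_{\varepsilon,\phi}$ and let $v\in Vx$ satisfy $-\varepsilon v\in T_\phi x$. Let $p$, $\nu$, and $w$ satisfy $-\nu\in T_\phi p$ and $w\in Vp$. Then*

$$\langle x-p\mid v\rangle\leq\langle x-p\mid\nu/\varepsilon\rangle, \tag{2.1}$$

$$c(\|x-p\|)\leq\|x-p\|\,\|\nu/\varepsilon-w\|,\quad\text{and}\quad\|x-p\|\leq1+\|\nu/\varepsilon-w\|/\gamma. \tag{2.2}$$

*Proof.* The monotonicity of $T_\phi$ gives (2.1). Hence $\langle x-p\mid v-w\rangle\leq t\|\nu/\varepsilon-w\|$, where $t=\|x-p\|$, and the first part of (2.2) follows. For the second, suppose that $t\geq1$ and divide $[p,x]$ into $n=\lfloor t\rfloor$ equal segments. Since $\operatorname{dom}V=\mathcal H$, we can apply (1.2) to each of them. This yields $\langle x-p\mid v-w\rangle\geq n^2c(1)\geq\gamma t^2$. ☐

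**Remark 2.3** By (2.2), $\|x-p\|\to0$ whenever $\|\nu/\varepsilon-w\|\to0$. This has two consequences.

(i) If an error $e$ is added to (1.3), as in [10], the solution $p$ of the perturbed inclusion satisfies the hypotheses of Lemma 2.2 with $\nu/\varepsilon-w=e/\varepsilon$. Errors of size $o(\varepsilon)$ therefore displace $x_{\varepsilon,\phi}$ by $o(1)$, and we omit them.

(ii) The map $(\varepsilon,\phi)\mapsto x_{\varepsilon,\phi}$ is continuous. Indeed, $p=x_{\varepsilon',\phi'}$ solves (1.3) with the error $e={}^{\phi'}\!Ap-{}^{\phi}\!Ap+(\varepsilon'-\varepsilon)w$ for a fixed $w\in Vp$, and $e\to0$ as $(\varepsilon,\phi)\to(\varepsilon',\phi')$.

We now measure the force with which $T_\phi$ pushes points out of a ball around $x_0$. Let $\rho>0$ and $\phi>0$, and let $C_\rho$ be the closed ball of center $x_0$ and radius $\rho$. Since $x_0\in\operatorname{dom}T_\phi$, the operator $T_\phi+N_{C_\rho}$ is maximal monotone. Its domain is bounded, so it has a zero. We fix, once and for all, points such that

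$$\nu_{\rho,\phi}\in N_{C_\rho}p_{\rho,\phi},\qquad u_{\rho,\phi}={}^{\phi}\!Ap_{\rho,\phi},\qquad-u_{\rho,\phi}-\nu_{\rho,\phi}\in Bp_{\rho,\phi}, \tag{2.3}$$

and we set

$$\Delta(\rho,\phi)=\frac{\rho\|\nu_{\rho,\phi}\|}{\phi}=\frac{\langle p_{\rho,\phi}-x_0\mid\nu_{\rho,\phi}\rangle}{\phi}. \tag{2.4}$$

**Lemma 2.4** *For every $r>0$, there exists $\rho\in\,]0,1[$ such that*

$$(\forall(\varepsilon,\phi)\in\,]0,\rho[^2)\qquad\|x_{\varepsilon,\phi}-x_0\|\geq r\quad\Rightarrow\quad\frac{\varepsilon}{\phi}\leq\frac{\Delta(\rho,\phi)}{\rho^2}. \tag{2.5}$$

*Proof.* Otherwise there are $\rho_n\downarrow0$ and $(\varepsilon_n,\phi_n)\in\,]0,\rho_n[^2$ such that $x_n=x_{\varepsilon_n,\phi_n}$, $p_n=p_{\rho_n,\phi_n}$, and $\nu_n=\nu_{\rho_n,\phi_n}$ satisfy $\|x_n-x_0\|\geq r$ and $\|\nu_n\|<\rho_n\varepsilon_n$. Thus $p_n\to x_0$ and $\nu_n/\varepsilon_n\to0$.

Take $v_n\in Vx_n$ with $-\varepsilon_nv_n\in T_{\phi_n}x_n$. By (2.2) and Assumption 1.1(ii), $(x_n)$ is bounded, and therefore so is $(v_n)$. By Lemma 2.1, we may assume that $x_n\rightharpoonup x\in Z$. Let $v_0\in Vx_0\cap(-N_Zx_0)$. Then (1.2) and (2.1) give

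$$c(r)\leq\langle x_n-x_0\mid v_n-v_0\rangle\leq\langle x_n-p_n\mid\nu_n/\varepsilon_n\rangle+\langle p_n-x_0\mid v_n\rangle-\langle x_n-x_0\mid v_0\rangle.$$

The right-hand side tends to $-\langle x-x_0\mid v_0\rangle\leq0$, a contradiction. ☐

The core of the paper is item (iii) of the next theorem. Up to a constant factor, it bounds the sum over all scales by the quantity that item (i) allows at a single scale.

**Theorem 2.5** *Let $\rho>0$ and let $u_0$ be the element of minimal norm in $Ax_0\cap(-Bx_0)$. Then the following hold.*

(i) *For every $\phi>0$, $\|u_{\rho,\phi}\|\leq\|u_0\|$ and $\Delta(\rho,\phi)\leq\|u_0\|^2/4$.*

(ii) *If $A$ and $B$ are paramonotone, then $\Delta(\rho,\phi)\to0$ as $\phi\downarrow0$.*

(iii) *If $A$ and $B$ are $\sigma$-angle-bounded, then*

$$\sum_{k\in\mathbb N}\ \sup_{\phi\in I_k}\Delta(\rho,\phi)\leq6\sigma\|u_0\|^2. \tag{2.6}$$

(iv) *If $A$ is $\beta$-cocoercive, then $\Delta(\rho,\phi)\leq\phi\|u_0\|^2/(4\beta)$ for every $\phi>0$.*

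*Proof.* (i) and (iv): Drop the indices in (2.3), and put $\beta=0$ in case (i). Adding the inequalities $\langle p-\phi u-x_0\mid u-u_0\rangle\geq\beta\|u-u_0\|^2$ and $\langle p-x_0\mid u_0-u-\nu\rangle\geq0$, we find

$$0\leq\Delta(\rho,\phi)\leq\langle u\mid u_0-u\rangle-\frac{\beta}{\phi}\|u-u_0\|^2. \tag{2.7}$$

This gives (i). Since $\langle u\mid u_0-u\rangle\leq\langle u_0\mid u_0-u\rangle\leq\|u_0\|\,\|u-u_0\|$, it also gives (iv).

(ii): Let $\phi_n\to0$ and denote by $p_n$, $u_n$, and $\nu_n$ the corresponding points in (2.3). By (i), $\phi_nu_n\to0$, $\nu_n\to0$ and, along a subsequence, $p_n\rightharpoonup p$ and $u_n\rightharpoonup u$. For $(y,a)\in\operatorname{gr}A$ and $(z,b)\in\operatorname{gr}B$,

$$\langle p_n-\phi_nu_n-y\mid u_n-a\rangle+\langle p_n-z\mid-u_n-\nu_n-b\rangle\geq0.$$

The terms $\langle p_n\mid u_n\rangle$ cancel, so we may pass to the limit and obtain $\langle p-y\mid u-a\rangle+\langle p-z\mid-u-b\rangle\geq0$. As $A\times B$ is maximal monotone, $u\in Ap$ and $-u\in Bp$.

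The monotonicity of $A$ and $B$ now forces $\langle p-x_0\mid u-u_0\rangle=0$. As in [4], paramonotonicity then yields $u\in Ax_0\cap(-Bx_0)$. Since $\|u\|\leq\|u_0\|$, we have $u=u_0$. Hence the whole sequence $(u_n)$ converges weakly to $u_0$, and (2.7) gives $\Delta(\rho,\phi_n)\leq\langle u_0\mid u_0-u_n\rangle\to0$.

(iii): Let $0<\psi<\phi$. We give the indices $1$, $2$, and $3$ to the points (2.3) associated with

$$(\rho,\phi),\qquad(\rho,\psi),\qquad\text{and}\qquad(\rho/2,\psi),$$

respectively. With $\phi_1=\phi$ and $\phi_2=\phi_3=\psi$, we have

$$(p_i-\phi_iu_i,u_i)\in\operatorname{gr}A\quad\text{and}\quad(p_i,-u_i-\nu_i)\in\operatorname{gr}B. \tag{2.8}$$

Set $\alpha_1=\langle p_1-p_2\mid\nu_1\rangle$ and $\alpha_2=\langle p_2-p_1\mid\nu_2\rangle$. Both are nonnegative, because $p_1$ and $p_2$ lie in $C_\rho$. Also set $d=\|u_2\|^2-\|u_1\|^2$ and

$$Q=\langle\psi u_2-\phi u_1\mid u_1-u_2\rangle=\frac{\phi-\psi}{2}\,d-\frac{\phi+\psi}{2}\|u_1-u_2\|^2. \tag{2.9}$$

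The sum of the monotonicity inequalities of $A$ and $B$ for the indices $1$ and $2$ reads $Q-\alpha_1-\alpha_2\geq0$. Hence $d\geq0$, which is the classical argument of Crandall and Pazy [11]. As $\rho$, $\psi$, and $\phi$ are arbitrary,

$$\text{for every radius }\rho,\quad\phi\mapsto\|u_{\rho,\phi}\|\ \text{ is nonincreasing}. \tag{2.10}$$

Next, write (1.7) for the two triples in (2.8) and add. This yields

$$\psi\langle u_2-u_3\mid u_1-u_3\rangle+\langle p_2-p_3\mid\nu_1-\nu_3\rangle\leq\sigma(Q-\alpha_1-\alpha_2)\leq\sigma Q-\alpha_1. \tag{2.11}$$

We have $\langle u_2-u_3\mid u_1-u_3\rangle\geq-\|u_1-u_2\|^2/4$, and the resulting term is absorbed by the last term of (2.9). Moving $\alpha_1$ to the left-hand side, we obtain

$$\langle p_1-p_3\mid\nu_1\rangle\leq\frac{\sigma\phi}{2}\,d+\langle p_2-p_3\mid\nu_3\rangle. \tag{2.12}$$

Since $\|p_3-x_0\|\leq\rho/2$ and $\|p_2-x_0\|\leq\rho$, (2.4) gives

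$$\langle p_1-p_3\mid\nu_1\rangle\geq\frac\rho2\|\nu_1\|=\frac\phi2\Delta(\rho,\phi)\quad\text{and}\quad\langle p_2-p_3\mid\nu_3\rangle\leq\frac\rho2\|\nu_3\|=\psi\Delta(\rho/2,\psi).$$

The choice $\psi=\phi/4$ thus turns (2.12) into the recursion

$$\Delta(\rho,\phi)\leq\sigma\big(\|u_{\rho,\phi/4}\|^2-\|u_{\rho,\phi}\|^2\big)+\frac12\Delta(\rho/2,\phi/4), \tag{2.13}$$

which holds for all $\rho>0$ and $\phi>0$. We iterate it. By (i), the remainder after $n$ steps is at most $2^{-n}\|u_0\|^2/4$. Therefore

$$\Delta(\rho,\phi)\leq\sigma\big(W(\phi/4)-W(\phi)\big),\quad\text{where}\quad W(\phi)=\sum_{j\in\mathbb N}2^{-j}\|u_{2^{-j}\rho,\,4^{-j}\phi}\|^2. \tag{2.14}$$

By (2.10) and (i), $W$ is nonincreasing with values in $[0,2\|u_0\|^2]$. Hence $\sup_{I_k}\Delta(\rho,\cdot)\leq\sigma\big(W(2^{-k-3})-W(2^{-k})\big)$, and summing over $k$ gives (2.6). ☐

## 3 The exceptional sets

**Theorem 3.1** *Let $E$ be exceptional for a triple $(A,B,V)$ that satisfies Assumption 1.1, and let $(\delta_k)_{k\in\mathbb N}$ be as in (1.4). Then the following hold.*

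(i) $\limsup\delta_k<+\infty$.

(ii) *If $A$ and $B$ are paramonotone, then $\delta_k\to0$.*

(iii) *If $A$ and $B$ are angle-bounded, then $\sum_{k}\min\{\delta_k,1\}<+\infty$.*

(iv) *If $A$ is cocoercive, then $\limsup2^k\delta_k<+\infty$.*

*Proof.* By Lemma 2.4, there exists $\rho>0$ such that, for large $k$, every $(\varepsilon,\phi)\in E_k$ satisfies $\varepsilon/\phi\leq\Delta(\rho,\phi)/\rho^2$. Since $\phi\leq2^{-k}$ on $E_k$, items (i), (ii), and (iv) follow from their counterparts in Theorem 2.5.

In case (iii), (2.6) implies that $\Delta(\rho,\phi)\to0$ as $\phi\downarrow0$. For large $k$, we thus have $\varepsilon<\phi$ on $E_k$, hence $\phi\in I_k$. It follows that $\delta_k\leq\rho^{-2}\sup_{I_k}\Delta(\rho,\cdot)$, and (2.6) concludes. ☐

There is no other restriction on exceptional sets, even in the plane.

**Theorem 3.2** *Let $E\subset\,]0,1[^2$, $\mathcal H=\mathbb R^2$, and $V=\mathrm{Id}$. In each of the following cases, $E$ is exceptional for a problem $(A,B,V)$ such that $A+B$ is maximal monotone.*

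(i) $\limsup\delta_k<+\infty$.

(ii) *$\delta_k\to0$. Here $A$ and $B$ can be chosen paramonotone.*

(iii) *$\sum_k\min\{\delta_k,1\}<+\infty$. Here one can choose $A=N_L$ and $B=\partial g$, where $L$ is a line and $g$ is convex and Lipschitz continuous, in such a way that $\|x_{\varepsilon,\phi}\|\to+\infty$ as $(\varepsilon,\phi)\to(0,0)$ in $E$.*

(iv) *$\limsup2^k\delta_k<+\infty$. Here $A$ and $B$ can be chosen to be subdifferentials, with $A$ cocoercive.*

*Proof.* Set $L=\mathbb R\times\{0\}$ and $S=[0,1]\times\mathbb R$. In every example below, $\operatorname{dom}A$ meets $\operatorname{int}\operatorname{dom}B$ and $0\in Z$. Thus $A+B$ is maximal and $x_0=0$.

In (i)–(iii) we take $A=N_L$, so that ${}^{\phi}\!A(\xi,\eta)=(0,\eta/\phi)$. The point $(\xi,\eta)=x_{\varepsilon,\phi}$ then satisfies

$$-(s\xi,t\eta)\in B(\xi,\eta)\quad\text{for some}\quad s\in\,]0,\varepsilon]\ \text{ and }\ t\in\,]0,2/\phi], \tag{3.1}$$

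namely $s=\varepsilon$ and $t=\varepsilon+1/\phi$. Only (3.1) will be used. Note also that, if $\delta_k<1$, then $\phi\in I_k$ and $\varepsilon\leq\delta_k\phi$ on $E_k$.

(i): Choose $a>0$ such that $\varepsilon\leq a^2\phi/2$ at all points of $E$ near the origin, and set

$$B(\xi,\eta)=(-a\eta,\ a\xi-2a)+N_S(\xi,\eta).$$

At such points, (3.1) gives $t\eta=a(2-\xi)\geq a$, whence $a\eta\geq a^2\phi/2\geq\varepsilon$. If $\xi<1$, the first coordinate of (3.1) would give $a\eta\leq s\xi<\varepsilon$. Hence $\xi=1$.

(ii): Set $\bar\delta_k=\sup_{j\geq k}\delta_j$ and choose $k_0$ with $\bar\delta_{k_0}\leq1/36$. Let $\theta$ be the function which vanishes on $]-\infty,0]$ and whose derivative equals $12\bar\delta_k$ at $2^{-k-5}$ for $k\geq k_0$, is affine between consecutive such points, and is constant on $[2^{-k_0-5},+\infty[$. Then $\theta$ is nonnegative, convex, and continuously differentiable, and $0\leq\theta'\leq1/3$. Set $q(\xi)=2\xi-\xi^2/2$ and

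$$B=B_0+N_S,\quad\text{where}\quad B_0(\xi,\eta)=\big(-q'(\xi)\theta(\eta),\ q(\xi)\theta'(\eta)+\eta-1\big).$$

On $S$, the function $(\xi,\eta)\mapsto-q(\xi)\theta(\eta)$ is convex in $\xi$ and concave in $\eta$. Consequently, for $x=(\xi,\eta)$ and $x'=(\xi',\eta')$ in $S$,

$$\langle x-x'\mid B_0x-B_0x'\rangle\geq(\eta-\eta')^2,$$

and $B$ is maximal monotone. When $\eta=\eta'$, the left-hand side equals $\theta(\eta)(\xi-\xi')^2$. If it vanishes, then either $x=x'$, or $\eta=\eta'$ and $\theta(\eta)=\theta'(\eta)=0$. In both cases $B_0x=B_0x'$. Since $N_S$ is paramonotone, so is $B$.

Let $k\geq k_0$ and $(\varepsilon,\phi)\in E_k$. As $q\leq3/2$ on $[0,1]$, (3.1) gives $(t+1)\eta=1-q(\xi)\theta'(\eta)\geq1/2$. Thus $\eta\geq\phi/6$. Since $\phi/12>2^{-k-5}$,

$$\theta(\eta)\geq\frac{\phi}{12}\,\theta'(\phi/12)\geq\bar\delta_k\phi\geq\varepsilon.$$

If $\xi<1$, (3.1) would give $\theta(\eta)\leq(2-\xi)\theta(\eta)\leq s\xi<\varepsilon$. Hence $\xi=1$.

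(iii): There exist $k_0$ and numbers $R_k\geq1$ such that $R_k\to+\infty$ and $\sum_{k\geq k_0}\delta_kR_k^2\leq1/16$. Set $B=\partial g$, where

$$g(\xi,\eta)=-\eta+\sum_{k\geq k_0}\delta_kR_k\max\big\{8R_k\eta-2^{-k}\xi,\ 0\big\}. \tag{3.2}$$

Then $g$ is convex and Lipschitz continuous, and $(0,-1)\in\partial g(0)$.

Let $k\geq k_0$ and $(\varepsilon,\phi)\in E_k$. The series in (3.2) is $1/2$-Lipschitz in $\eta$, so (3.1) gives $t\eta\geq1/2$. Thus $8\eta\geq2\phi>2^{-k}$. Suppose that $\xi<R_k$. Then $8R_k\eta-2^{-k}\xi>0$, and the term of index $k$ has slope $-\delta_kR_k2^{-k}$ in $\xi$ near $(\xi,\eta)$. All the other terms are nonincreasing in $\xi$. Hence (3.1) gives

$$s\xi\geq\delta_kR_k2^{-k}\geq R_k\varepsilon,$$

which contradicts $\xi<R_k$ and $0<s\leq\varepsilon$. Therefore $\xi\geq R_k$.

(iv): There exists $a>0$ such that $\varepsilon\leq a^2\phi^2/288$ at all points of $E$ near the origin. Let $A=\nabla f$ and $B=\partial g$, where

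$$f(\xi,\eta)=\frac{(\eta+a)^2}{2}\quad\text{and}\quad g(\xi,\eta)=\begin{cases}\dfrac{\eta^2}{2(1+\xi)}-a\eta,&\text{if }(\xi,\eta)\in S;\\[1ex]+\infty,&\text{otherwise.}\end{cases}$$

Then $A$ is $1$-cocoercive. The second coordinate of (1.3) reads

$$\Big(\frac1{1+\phi}+\frac1{1+\xi}+\varepsilon\Big)\eta=\frac{a\phi}{1+\phi},$$

whence $\eta\geq a\phi/6$. If $\xi<1$, the first coordinate would give $a^2\phi^2/288\leq\eta^2/(2(1+\xi)^2)\leq\varepsilon\xi<\varepsilon$. Hence $\xi=1$ at all points of $E$ near the origin. ☐

We turn to curves. A *schedule* is a function $\phi\colon\,]0,1[\,\to\,]0,1[$ such that $\phi(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

**Corollary 3.3** *Let $\phi$ be a schedule. Then $x_{\varepsilon,\phi(\varepsilon)}\to x_0$ as $\varepsilon\downarrow0$*

(i) *for every problem if and only if $\phi(\varepsilon)=o(\varepsilon)$;*

(ii) *for every problem with $A$ and $B$ paramonotone if and only if $\phi(\varepsilon)=O(\varepsilon)$, and the same is true for angle-bounded operators and for subdifferentials;*

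(iii) *for every problem with $A$ cocoercive if and only if $\phi(\varepsilon)=o(\sqrt\varepsilon)$.*

*Proof.* Convergence fails for a problem exactly when $E=\{(\varepsilon_n,\phi(\varepsilon_n))\mid n\in\mathbb N\}$ is exceptional for some sequence $\varepsilon_n\downarrow0$. Under each of the three conditions, Theorem 3.1 excludes this. If the condition does not hold, we can choose $(\varepsilon_n)$ so that, respectively, $(\varepsilon_n/\phi(\varepsilon_n))$ is bounded, $(\varepsilon_n/\phi(\varepsilon_n))$ is summable, or $(\varepsilon_n/\phi(\varepsilon_n)^2)$ is bounded. Then item (i), (iii), or (iv) of Theorem 3.2 applies. ☐

Corollary 3.3 does not distinguish paramonotone from angle-bounded operators. The difference appears when $\phi(\varepsilon)/\varepsilon\to+\infty$. By Theorem 3.2(ii), the curve of a paramonotone problem may then stay away from $x_0$ for all small $\varepsilon$. For angle-bounded problems, the outcome is decided by (1.5).

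**Theorem 3.4** *Let $\phi$ be a nondecreasing schedule and let $\mu$ be the measure $d\varepsilon/\phi(\varepsilon)$ on $]0,1[$.*

(i) *Suppose that (1.5) holds, that Assumption 1.1 holds, and that $A$ and $B$ are angle-bounded. Then there exists a Borel set $F$ such that $\mu(F)<+\infty$, the set $]0,1[\,\setminus F$ accumulates at $0$, and*

$$x_{\varepsilon,\phi(\varepsilon)}\to x_0\quad\text{as}\quad\varepsilon\downarrow0,\ \varepsilon\notin F. \tag{3.3}$$

*If, in addition, there exists $\kappa>0$ such that $\|v\|\leq\kappa(1+\|x-x_0\|)$ for every $(x,v)\in\operatorname{gr}V$, then*

$$\frac{1}{\mu(]\varepsilon,1[)}\int_\varepsilon^1\|x_{t,\phi(t)}-x_0\|\,\frac{dt}{\phi(t)}\to0\quad\text{as}\quad\varepsilon\downarrow0. \tag{3.4}$$

(ii) *Suppose that (1.5) does not hold. Then there is a problem of the type described in Theorem 3.2(iii) for which $\|x_{\varepsilon,\phi(\varepsilon)}\|\to+\infty$ as $\varepsilon\downarrow0$.*

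*Proof.* (i): Let $\sigma$ be a constant in (1.7) for both operators. For $r>0$, set $F_r=\{\varepsilon\in\,]0,1[\ \mid\|x_{\varepsilon,\phi(\varepsilon)}-x_0\|\geq r\}$. This is a Borel set by Remark 2.3(ii).

Let $a>0$ and $\rho>0$, and let $G$ be a Borel set on which $\varepsilon/\phi(\varepsilon)\leq a\Delta(\rho,\phi(\varepsilon))$. The points $\varepsilon\in G$ with $\phi(\varepsilon)\in I_k$ satisfy $\varepsilon\leq a2^{-k}\sup_{I_k}\Delta(\rho,\cdot)$, and the density of $\mu$ at these points is less than $2^{k+1}$. Summing over $k$ and using (2.6), we get

$$\mu(G)\leq12a\sigma\|u_0\|^2. \tag{3.5}$$

Since $\mu$ is finite away from $0$, Lemma 2.4 and (3.5) show that $\mu(F_r)<+\infty$ for every $r>0$. For $n\geq1$, choose $\eta_n>0$ with $\mu(F_{1/n}\cap\,]0,\eta_n[)\leq2^{-n}$. The union $F$ of the sets $F_{1/n}\cap\,]0,\eta_n[$ has finite measure and satisfies (3.3). By (1.5), its complement accumulates at $0$.

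Now assume the growth condition, set $K=2+2\kappa/\gamma$, and let $\rho\geq1$. Applying (2.2) with $p=p_{\rho,\phi}$ and $\nu=\nu_{\rho,\phi}$, we obtain, for every $(\varepsilon,\phi)\in\,]0,1[^2$,

$$\|x_{\varepsilon,\phi}-x_0\|\leq\rho+1+\frac{\kappa(1+\rho)}{\gamma}+\frac{\|\nu_{\rho,\phi}\|}{\gamma\varepsilon}\leq K\rho+\frac{\phi\,\Delta(\rho,\phi)}{\gamma\varepsilon\rho}.$$

Thus (3.5) applies to $G=F_{(K+1)\rho}$ with $a=1/(\gamma\rho^2)$. As the constant in (3.5) does not depend on $\rho$, we get $\mu(F_s)=O(s^{-2})$ as $s\to+\infty$. Hence, for every $r>0$,

$$\int_{F_r}\|x_{t,\phi(t)}-x_0\|\,d\mu(t)=r\mu(F_r)+\int_r^{+\infty}\mu(F_s)\,ds<+\infty.$$

In view of (1.5), the upper limit of the quantity in (3.4) is at most $r$, and $r$ is arbitrary.

(ii): Let $E$ be the graph of $\phi$. Since $\phi$ is nondecreasing, $\varepsilon/\phi(\varepsilon)\leq\mu(]0,\varepsilon[)\to0$. So, for large $k$, $\phi(\varepsilon)\in I_k$ on $E_k$. The set $\{\varepsilon\mid\phi(\varepsilon)\leq2^{-k}\}$ is an interval with left endpoint $0$; call its length $\ell_k$. Then $\delta_k\leq2^{k+1}\ell_k$ for large $k$, and

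$$\sum_{k\in\mathbb N}2^k\ell_k=\int_0^1\sum_{k\in\mathbb N,\ 2^k\leq1/\phi(\varepsilon)}2^k\,d\varepsilon\leq2\int_0^1\frac{d\varepsilon}{\phi(\varepsilon)}<+\infty.$$

It remains to invoke Theorem 3.2(iii). ☐

For convex minimization, these results take the following form.

**Corollary 3.5** *Let $f$ and $g$ in $\Gamma_0(\mathcal H)$ satisfy $\operatorname{zer}(\partial f+\partial g)\neq\varnothing$. Let $h\colon\mathcal H\to\mathbb R$ be strongly convex and bounded on bounded sets, and let $x_0$ be its minimizer over $\operatorname{Argmin}(f+g)$. Given a schedule $\phi$, let $x_\varepsilon$ be the minimizer of ${}^{\phi(\varepsilon)}\!f+g+\varepsilon h$. Then the following hold.*

(i) *If $\phi(\varepsilon)=O(\varepsilon)$, then $x_\varepsilon\to x_0$ as $\varepsilon\downarrow0$.*

(ii) *If $\phi$ is nondecreasing and satisfies (1.5), then $x_\varepsilon\to x_0$ as $\varepsilon\downarrow0$ outside a set of finite $d\varepsilon/\phi(\varepsilon)$-measure. If, moreover, $h$ has a Lipschitz continuous gradient, then*

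$$\Big(\int_\varepsilon^1\frac{dt}{\phi(t)}\Big)^{-1}\int_\varepsilon^1x_t\,\frac{dt}{\phi(t)}\to x_0\quad\text{as}\quad\varepsilon\downarrow0. \tag{3.6}$$

*Proof.* The triple $(\partial f,\partial g,\partial h)$ satisfies Assumption 1.1, and $Z=\operatorname{Argmin}(f+g)$ by the proof of Lemma 2.1. Since ${}^{\phi(\varepsilon)}\!f$ and $h$ are continuous, the sum rule shows that $x_0$ solves (1.1) and that $x_\varepsilon=x_{\varepsilon,\phi(\varepsilon)}$. Apply Corollary 3.3(ii) and Theorem 3.4(i). ☐

**Remark 3.6** Consider the setting of [2] recalled in [10, Remark 3.8], where $f=\iota_C$, $g$ is Lipschitz continuous and attains its minimum over $C$, and $h=\|\cdot\|^2/2$. The example (3.2) is of this type. Suppose that $\phi$ is a nondecreasing schedule with $\phi(\varepsilon)=\varepsilon|\ln\varepsilon|^\alpha$ near $0$. Three regimes occur.

(i) If $\alpha\leq0$, the curve always converges to the minimizer of minimal norm.

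(ii) If $0<\alpha\leq1$, the curve may be unbounded, but the averages (3.6) always converge to that minimizer.

(iii) If $\alpha>1$, the curve may tend to infinity. This is the behavior which [10, Remark 3.2] establishes when there is no solution, although here solutions exist.

## 4 The case of $m$ operators

Let $m\geq2$. As in [10, Section 4], we now regularize every operator in the sum.

**Assumption 4.1**

(i) $(A_i)_{1\leq i\leq m}$ are maximal monotone and $Z=\operatorname{zer}\sum_{i=1}^mA_i\neq\varnothing$. Either $\sum_{i=1}^mA_i$ is maximal monotone, or every $A_i$ is the subdifferential of a function in $\Gamma_0(\mathcal H)$.

(ii) $V$ satisfies Assumption 1.1(ii).

**Theorem 4.2** *Under Assumption 4.1, (1.1) has a unique solution $x_0$, and the inclusions*

$$0\in\sum_{i=1}^m{}^{\phi}\!A_ix_{\varepsilon,\phi}+\varepsilon Vx_{\varepsilon,\phi} \tag{4.1}$$

*define a unique family $(x_{\varepsilon,\phi})_{(\varepsilon,\phi)\in]0,1[^2}$. Items (i)–(iii) of Theorems 3.1 and 3.2, items (i)–(ii) of Corollary 3.3, and Theorem 3.4 hold for (4.1). In these statements, the hypotheses on $A$ and $B$ are to be placed on all the operators $A_i$, and the examples are completed by zero operators.*

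*Proof.* We use the product space construction of [10, Section 4]. In $\mathcal H^m$, let $\boldsymbol D$ be the diagonal and set

$$\boldsymbol A\boldsymbol x=A_1x_1\times\cdots\times A_mx_m\quad\text{and}\quad\boldsymbol V\boldsymbol x=\frac1m\big(Vx_1\times\cdots\times Vx_m\big).$$

Some coordinate of $\boldsymbol x-\boldsymbol y$ has norm at least $\|\boldsymbol x-\boldsymbol y\|/\sqrt m$. Hence $\boldsymbol V$ satisfies Assumption 1.1(ii) with the function $t\mapsto c(t/\sqrt m)/m$.

Since $\boldsymbol D^\perp=\{\boldsymbol u\mid\sum_iu_i=0\}$, the inclusion $\boldsymbol y\in\boldsymbol x+\boldsymbol A\boldsymbol x+N_{\boldsymbol D}\boldsymbol x$ means that $\boldsymbol x=(x,\ldots,x)$ and $\sum_iy_i\in mx+\sum_iA_ix$. By Minty's theorem, $\boldsymbol A+N_{\boldsymbol D}$ is therefore maximal when $\sum_iA_i$ is. If every $A_i$ is a subdifferential, so is $\boldsymbol A$. In both cases, $(\boldsymbol A,N_{\boldsymbol D},\boldsymbol V)$ satisfies Assumption 1.1.

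The values of $V$ are convex. Summing coordinates thus shows that the solutions of (1.1) and (1.3) for this triple are precisely the diagonal copies of the solutions of (1.1) and (4.1) in $\mathcal H$. Paramonotonicity and angle-boundedness pass from the operators $A_i$ to $\boldsymbol A$, the operator $N_{\boldsymbol D}$ has both properties, and linear growth passes from $V$ to $\boldsymbol V$. This proves existence, uniqueness, and the positive statements.

For the converse statements, take $A_1=N_L$, $A_2=B$ as in the proof of Theorem 3.2(i)–(iii), $A_i=0$ for $i>2$, and $V=\mathrm{Id}$. Let $x=(\xi',\eta')$ solve (4.1). Then ${}^{\phi}\!Bx=-\big(\varepsilon\xi',(\varepsilon+1/\phi)\eta'\big)$. By (1.6), the point

$$(\xi,\eta)=x-\phi\,({}^{\phi}\!Bx)=\big((1+\varepsilon\phi)\xi',\ (2+\varepsilon\phi)\eta'\big)$$

satisfies (3.1) with $s=\varepsilon/(1+\varepsilon\phi)$ and $t=(\varepsilon+1/\phi)/(2+\varepsilon\phi)$. The lower bounds on $\xi$ obtained in the proof of Theorem 3.2 therefore apply, and $\xi'\geq\xi/2$. The converses in Corollary 3.3(i)–(ii) and Theorem 3.4(ii) follow as before. ☐
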